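# A Poisson Law for Derandomized Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derandomized knockoffs reports the variables selected in at least a fraction $\eta$ of $M$ runs of $v$-knockoffs. Ren, Wei and Candès bounded its per family error rate (PFER) by $v/\eta$. Their bounds below $v$ require assumptions on the unknown distribution of the selection frequencies. We replace those assumptions by a condition on the knockoff sampler, which the analyst can check and can always enforce. For every dimension, response model and importance statistic, the PFER is then at most $(v/\eta)\min\{1,4\varepsilon^{1/v}\}$, where $\varepsilon=1-\eta+1/M$. For the fully derandomized procedure, we determine the worst-case PFER within a factor $8/3$ for all $v$ and $\eta<1$, and to first order as $\eta\to1$ or $v\to\infty$. For nondegenerate Gaussian knockoffs that need not meet the condition, we find the exact worst-case decay exponent, which has three phases.

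## 1 Introduction

Model-X knockoffs (Barber and Candès, 2015; Candès et al., 2018) turns an arbitrary measure of feature importance into a selection rule with finite-sample error control. The rule depends on randomly generated control variables, so two analysts with the same data may report different discoveries. Ren, Wei and Candès (2023) proposed to settle the matter by a vote: run the $v$-knockoffs procedure of Janson and Su (2016) $M$ times, and keep each feature whose selection frequency $\Pi_j$ reaches a threshold $\eta$.

Their main theorem concerns the number $V$ of false discoveries. It gives $\mathbb E V\le\gamma v$ whenever $\mathbb P(\Pi_j\ge\eta)\le\gamma\,\mathbb E\Pi_j$ for all null $j$. Hence, without assumptions,

$$
\mathbb EV\le v/\eta. \tag{1}
$$

This bound never falls below $v$, even if a feature must win a thousand runs out of a thousand. To reach levels such as $0.1$ with $v=1$, they assume that each null $\Pi_j$ has a non-increasing probability mass function. That assumption involves the unknown law of the response. We shall see that it can fail even for independent Gaussian features.

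**An overview of the results.** We analyze the same voting rule, with no assumption on the response model or the importance statistic.

- For *factorized* knockoffs, the null selection probabilities obey a Poisson-type inequality. It multiplies (1) by $\min\{1,4(1-\eta+1/M)^{1/v}\}$ (Theorem 1).
- The inequality yields the exact leading constants of the worst-case PFER, and for $M=\infty$ it never loses more than a factor $8/3$ (Theorem 2).
- For nondegenerate Gaussian knockoffs, we determine the exact exponent at which the worst-case PFER tends to zero (Theorem 3).
- For any covariate distribution and any row-wise sampler, resetting an arbitrarily small fraction of the knockoff entries to their original values forces polynomial decay (Theorem 4).

## 2 A framework for voting over knockoff runs

**Knockoffs.** We observe $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$ with i.i.d. rows, and write $X_j$ for a column of $X$. Feature $j$ is null if $Y\perp X_j\mid X_{-j}$. *Sums over $j$ always run over the nulls.*

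A knockoff matrix $\widetilde X$ satisfies $\widetilde X\perp Y\mid X$, and exchanging any $X_j$ with $\widetilde X_j$ preserves the law of $(X,\widetilde X)$. Every auxiliary variable $Z$ below satisfies $(Z,\widetilde X)\perp Y\mid X$. For null $j$, the law of $Y$ given $(X,\widetilde X,Z)$ then depends only on $X_{-j}$, so

$$
(X_j,\widetilde X,Z)\perp Y\mid X_{-j}. \tag{2}
$$

In particular, exchanging a null column with its knockoff preserves the law of $(X,\widetilde X,Y)$.

An importance statistic is a function $W(X,\widetilde X,Y)\in\mathbb R^p$ such that exchanging $X_j$ and $\widetilde X_j$ negates $W_j$ and fixes the other coordinates. It may use an independent random seed. Order the features by decreasing $|W_j|$, breaking ties by index. For an integer $v\ge1$, $v$-knockoffs selects $j$ if $W_j>0$ and fewer than $v$ features with negative statistics precede $j$.

**Derandomized knockoffs.** Let $\hat S^1,\dots,\hat S^M$ be the outputs of $M$ runs that are i.i.d. given $(X,Y)$. Put

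$$
\Pi_j=\frac1M\sum_{m=1}^M\mathbf 1\{j\in\hat S^m\},\qquad \pi_j=\mathbb P(j\in\hat S^1\mid X,Y).
$$

We allow $M=\infty$, meaning $\Pi_j=\pi_j$. For $\eta\in(0,1]$, let $V$ be the number of nulls with $\Pi_j\ge\eta$. We write

$$
\varepsilon=1-\eta+\frac1M,\qquad R(t)=\sum_j\mathbb P(\pi_j\ge t),\qquad H(t)=\sum_j\mathbb E(\pi_j-t)_+ . \tag{3}
$$

**Three families of samplers.**

- A sampler is *factorized* (class $\mathcal F$) if there is an auxiliary variable $Z$ given which the $2p$ columns of $(X,\widetilde X)$ are independent, with $X_j$ and $\widetilde X_j$ having the same conditional law.
- A sampler is *Gaussian of level $\theta$* (class $\mathcal G_\theta$) if the rows of $(X,\widetilde X)$ are i.i.d. Gaussian, with marginal covariances $\Sigma\succ0$ and cross-covariance $\Sigma-\Delta$, where $\Delta$ is diagonal and $0\preceq\Delta\preceq\theta\Sigma$. Every Gaussian sampler has level $2$. It has a level below $2$ whenever the joint covariance is nonsingular.
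- A sampler is *$\beta$-diluted* (class $\mathcal D_\beta$) if it first draws any valid knockoff $\widetilde X^0$, row by row, and then resets each entry $\widetilde X^0_{ij}$ to $X_{ij}$ independently with probability $\beta\in(0,1/2]$. This multiplies $\mathbb E\|X_j-\widetilde X_j\|^2$ by $1-\beta$.

Independent copies of independent features are factorized. So are Gaussian knockoffs with $\Delta\preceq\Sigma$: take $Z$ with row covariance $\Sigma-\Delta$, and obtain $X$ and $\widetilde X$ by adding independent noises of covariance $\Delta$.

For a diluted sampler, let $Z$ be the array of unordered pairs $\{X_{ij},\widetilde X^0_{ij}\}$. Given $Z$, the entries of $X$ are independent and uniform on their pairs. The couples $(X_{ij},\widetilde X_{ij})$ are therefore conditionally independent and exchangeable, so $\widetilde X$ is a valid knockoff. At $\beta=1/2$ it is factorized. Thus any row-wise sampler can be made factorized.

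**Connections to prior literature.** Thresholding selection frequencies goes back to Meinshausen and Bühlmann (2010), and sharpening Markov's inequality by shape assumptions to Shah and Samworth (2013). Ren et al. also refine the factor $1/\eta$ in (1) to $\sup_\pi\mathbb P(\mathrm{Bin}(M,\pi)\ge\eta M)/\pi$. Mattner (2010) showed that this constant is optimal for generic conditionally i.i.d. tests. It is at least one, and to our knowledge it is the best previous guarantee for this procedure without shape assumptions.

Other work changes the aggregation rule or the error criterion, using quantile aggregation (Nguyen et al., 2020), joint error rates (Blain et al., 2023), e-values (Ren and Barber, 2024) or conditional calibration (Lee and Ren, 2024). Multiple knockoffs (Gimenez and Zou, 2019) use jointly exchangeable copies, which the runs here need not be. The factorized construction appears in Liu and Zheng (2018) and Berti et al. (2021).

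**Comparisons with Monte Carlo testing.** Barber and Ramdas (2026) prove that a single Monte Carlo p-value is valid up to a factor of two when the data and its copy are conditionally i.i.d. Summing a bound of that kind over features costs a factor $p$, which our results avoid.

Our proof borrows three ideas. Exchanging one null column at a time is familiar from Barber, Candès and Samworth (2020). Bounding the number of winners among independent contestants is the easy half of Border's (1991) theorem on auctions. The factor $1/2$ in Lemma 1 is the counting argument behind Landau's (1953) tournament inequalities.

## 3 Theoretical guarantees: a Poisson bound on the PFER

Let $N_x$ be Poisson with mean $x$, and define

$$
\phi(x)=\mathbb E\min(N_x,v),\qquad s_x=\mathbb P(N_x<v),\qquad t_x=s_x+\tfrac12(1-s_x)^2 .
$$

Then $\phi'(x)=s_x$ and $\phi(x)=xs_x+v\,\mathbb P(N_x>v)$. Since $\phi$ is concave,

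$$
\phi(y)\le v\,\mathbb P(N_x>v)+s_xy\qquad\text{for all }x,y\ge0. \tag{4}
$$

**Theorem 1.** *Suppose the sampler is factorized. For every law of $Y\mid X$, every importance statistic and every $x>0$,*

$$
\sum_j\mathbb E(\pi_j-t_x)_+\le v\,\mathbb P(N_x>v). \tag{5}
$$

*Consequently, for all $M$ and $\eta$,*

$$
\mathbb EV\le\frac v\eta\,\min\Big\{1,\ 4\Big(1-\eta+\frac1M\Big)^{1/v}\Big\}. \tag{6}
$$

*When $M=\infty$, we also have (with $\inf\emptyset=\infty$)*

$$
\mathbb EV\le\bar\ell_v(\eta):=\min\Big\{\frac v\eta,\ \inf_{x:\,t_x<\eta}\frac{v\,\mathbb P(N_x>v)}{\eta-t_x}\Big\}. \tag{7}
$$

The idea is to ask, for each null $j$, whether $j$ would have a high selection probability if $X_j$ alone were replaced by $\widetilde X_j$. These events are conditionally independent, so their number fluctuates. Yet at most $v$ of the modified data sets can select their feature in the given run.

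To formalize this, take any measurable functions $f_j$ with values in $\{0,1\}$. Set $F_j=f_j(X,Y)$, and let $I_j$ be the same function evaluated with $\widetilde X_j$ in place of $X_j$. Write

$$
L=\sum_j\mathbb EF_j=\sum_j\mathbb EI_j,\qquad G=\sum_j\mathbb E[F_j\pi_j],\qquad Q=\sum_j\mathbb E[F_jI_j].
$$

**Lemma 1.** *For any valid knockoff sampler,*

$$
G\le\mathbb E\min\Big(\sum_jI_j,\ v\Big), \tag{8a}
$$

$$
G\le\mathbb E\min\Big(\sum_j(1-F_j)I_j,\ v\Big)+\frac Q2, \tag{8b}
$$

$$
Q\le2(L-G). \tag{8c}
$$

*Proof.* Let $D$ consist of the first $v$ features with negative statistics, or all of them if there are fewer. Exchanging a null $X_j$ with $\widetilde X_j$ preserves the joint law, the ordering and all other signs. It interchanges $F_j$ with $I_j$, and the event $\{j\in\hat S^1\}$ with the disjoint event $\{j\in D\}$. Hence

$$
G=\mathbb E\sum_jI_j\mathbf 1\{j\in D\},\qquad \mathbb E[F_jI_j\mathbf 1\{j\in D\}]\le\tfrac12\mathbb E[F_jI_j].
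$$

Since $|D|\le v$, (8a) follows. Splitting $I_j=(1-F_j)I_j+F_jI_j$ gives (8b). Dropping the minimum in (8b) gives $G\le L-Q/2$, which is (8c). ∎

Taking $f_j\equiv1$ recovers $\sum_j\mathbb E\pi_j\le v$, and with it (1).

*Proof of (5) and (7).* Write $s=s_x$, $\omega=1-s$ and $t=t_x$. Let $u_j=\mathbb E[I_j\mid X,Y,Z]$. Factorization and (2) give two facts:

1. Given $(X,Y,Z)$, the $I_j$ are independent Bernoulli$(u_j)$ variables.
2. Each $u_j$ is a function of $(X_{-j},Y,Z)$. Given these variables, $F_j$ and $I_j$ are i.i.d. Bernoulli$(u_j)$.

A Bernoulli$(u)$ variable can be coupled to lie below the sum of a Poisson variable of mean $-\log(1-u\wedge\omega)$ and an indicator of mean $(u-\omega)_+$. Conditionally on $(X,Y,Z)$, apply this coupling independently to each $I_j$ with $F_j=0$. Move the indicators outside the minimum and apply (4) to the Poisson sum. This gives

$$
\mathbb E\Big[\min\Big(\sum_j(1-F_j)I_j,v\Big)\Bigm|X,Y,Z\Big]\le v\,\mathbb P(N_x>v)+\sum_j(1-F_j)\chi(u_j),
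$$

where $\chi(u)=-s\log(1-u\wedge\omega)+(u-\omega)_+$. By (8b) and the second fact,

$$
G\le v\,\mathbb P(N_x>v)+\sum_j\mathbb E\big[(1-u_j)\chi(u_j)+u_j^2/2\big].
$$

We claim that

$$
(1-u)\chi(u)+u^2/2\le tu\qquad\text{for }u\in[0,1]. \tag{9}
$$

Recall that $-(1-u)\log(1-u)\le u-u^2/2$. If $u\le\omega$, the left side of (9) is therefore at most $su+\omega u^2/2\le tu$. If $u>\omega$, the same inequality at $\omega$ gives $\chi(u)\le u-\omega^2/2$. The left side is then at most

$$
(1-u)(u-\omega^2/2)+u^2/2=tu-(u-\omega)^2/2 .
$$

This proves (9), and so $G-tL\le v\,\mathbb P(N_x>v)$. Choosing $f_j=\mathbf 1\{\pi_j\ge t\}$ makes $G-tL=H(t)$, which is (5). Finally, (7) follows from (1) and $R(\eta)\le H(t)/(\eta-t)$ for $t<\eta$. ∎

The deduction of (6) is in Appendix A.1. For a particular $M$, inequality (5) also gives a linear program for the constant $\gamma$. If $c_0,c_1,\ldots\ge0$ satisfy

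$$
\mathbb P(\mathrm{Bin}(M,\pi)\ge\eta M)\le c_0\pi+\sum_{i\ge1}c_i(\pi-t_{x_i})_+\qquad\text{for all }\pi\in[0,1],
$$

then $\mathbb EV\le\gamma v$ with $\gamma=c_0+\sum_{i\ge1}c_i\,\mathbb P(N_{x_i}>v)$. The binomial refinement of (1) is the special case that uses only $c_0$.

### 3.1 Sharpness of the guarantees

For a class $\mathcal C$ of samplers and fixed $v$, let $\Psi_{\mathcal C}(\eta,M)$ be the supremum of $\mathbb EV$ over $n$, $p$, data distributions, importance statistics and samplers in $\mathcal C$. The ratio $\phi(\ell)/\ell$ decreases continuously from $1$ to $0$. For $\eta\in(0,1)$, let $\ell_v(\eta)$ be the positive root of

$$
\mathbb E\min(N_\ell,v)=\eta\ell .
$$

**Theorem 2.** *For all $v\ge1$ and $\eta\in(0,1)$,*

$$
\ell_v(\eta)\le\Psi_{\mathcal F}(\eta,\infty)\le\bar\ell_v(\eta)\le\tfrac83\,\ell_v(\eta). \tag{10}
$$

*The ratio $\bar\ell_v(\eta)/\ell_v(\eta)$ tends to one as $\eta\to1$ with $v$ fixed, and as $v\to\infty$ uniformly in $\eta$. For fixed $v$, as $\eta\to1$ and $M\to\infty$ respectively,*

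$$
\Psi_{\mathcal F}(\eta,\infty)\sim\big((v+1)!\,(1-\eta)\big)^{1/v},\qquad 
\Psi_{\mathcal F}(1,M)\sim\Gamma\Big(1+\frac1v\Big)\Big(\frac{v!}M\Big)^{1/v}. \tag{11}
$$

The proof is in Appendix A.2. It also shows that the monotonicity assumption can fail. A non-increasing mass function implies $\mathbb E\Pi_j\ge\mathbb P(\Pi_j=1)(M+1)/2$, and hence $\mathbb EV\le2v/(M+1)$ at $\eta=1$. For $v\ge2$, this decays faster than the rate $M^{-1/v}$ in (11).

Concretely, take $v=2$ and $M=31$. Monotonicity would give $\mathbb EV\le0.125$. With independent Gaussian features and the signed-max statistic, (16) below gives

$$
\liminf_{p\to\infty}\mathbb EV\ge\int_0^\infty\big((1+x)e^{-x}\big)^{31}dx\ge\int_0^\infty e^{-31x^2/2}dx>0.22 .
$$

### 3.2 Numerical evaluation of the bounds

The table compares the bounds for $M=\infty$. Upper bounds are rounded up and lower bounds down.

| $v$ | $\eta$ | Previous bound (1) | New bound (7) | $x$ used | Lower bound $\ell_v(\eta)$ |
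|---|---|---|---|---|---|
| 1 | 0.50 | 2 | 2 | none | 1.59 |
| 1 | 0.90 | 1.112 | 0.269 | 0.22 | 0.214 |
| 1 | 0.95 | 1.053 | 0.116 | 0.105 | 0.103 |
| 2 | 0.99 | 2.021 | 0.268 | 0.26 | 0.260 |
| 5 | 0.99 | 5.051 | 2.00 | 1.93 | 1.93 |

At $\eta=1/2$ the new bound coincides with the old one. The lower bound in that row shows that majority voting does not always satisfy $\mathbb EV\le v$.

### 3.3 Guarantees beyond factorized knockoffs

Some condition on the sampler is necessary. Take $n=1$, independent standard Gaussian features, an independent response, $\widetilde X=-X$ and $W=X-\widetilde X$. This sampler lies in $\mathcal G_2$. All runs agree, and $V$ counts the heads before the $v$-th tail in $p$ fair tosses. Thus $\mathbb EV\to v$ as $p\to\infty$, for every $M$ and $\eta$.

At every level $\theta<2$, however, the worst-case PFER tends to zero with $\varepsilon$.

**Theorem 3.** *Fix $v$ and $\theta=1+r$ with $0<r<1$. As $\varepsilon=1-\eta+1/M\downarrow0$,*

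$$
\Psi_{\mathcal G_\theta}(\eta,M)=\varepsilon^{\alpha+o(1)},
$$

*where*

$$
\alpha=\begin{cases}
\dfrac{1-r}{1+r}, & v\le1+2r,\\[3mm]
(v+1)\left(\dfrac{1-r+r\sqrt{1+v(2r-1)}}{1+vr^2}\right)^{2}-1, & 1+2r<v<(1-r)^{-2},\\[3mm]
1/v, & v\ge(1-r)^{-2}.
\end{cases} \tag{12}
$$

*If $v>(1-r)^{-2}$, both formulas in (11) hold for $\mathcal G_\theta$ with the same constants.*

The Poisson rate therefore persists exactly up to $\theta=2-v^{-1/2}$. For example, at $\theta=3/2$ the exponents for $v=1,2,3,4,5$ are $1/3,\ 1/3,\ 15/49,\ 1/4,\ 1/5$.

The next result places no restriction on the covariate distribution.

**Theorem 4.** *Fix $v$ and $0<\beta<1/2$. For every $0<\alpha'<\min\{1/v,4\beta^2\}$, there is a constant $C=C(v,\beta,\alpha')$ such that*

$$
\Psi_{\mathcal D_\beta}(\eta,M)\le C\varepsilon^{\alpha'}/\eta\qquad\text{for all }\eta,M .
$$

*If $4\beta^2v>1$, the right sides of (11), multiplied by $1+o(1)$, are upper bounds for $\mathcal D_\beta$.*

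Both theorems are proved in Appendices A.3 and A.4.

## 4 Theoretical guarantees: consequences for the $k$-FWER

Each bound above controls the $k$ family-wise error rate through $\mathbb P(V\ge k)\le\mathbb EV/k$.

**Corollary 1.** *For a factorized sampler,*

$$
\mathbb P(V\ge k)\le\frac{v}{k\eta}\min\{1,4\varepsilon^{1/v}\}.
$$

*For $M=\infty$ and $\eta<1$, the worst-case value of $\mathbb P(V\ge1)$ over $\mathcal F$ lies between $1-e^{-\ell_v(\eta)}$ and $\bar\ell_v(\eta)$. It is asymptotic to $((v+1)!(1-\eta))^{1/v}$ as $\eta\to1$.*

The upper bounds follow from Theorem 1. For the lower bound, the first example in Appendix A.2 has $V$ at least a $\mathrm{Bin}(p,\ell'/p)$ variable, for any $\ell'<\ell_v(\eta)$ and all large $p$. Theorem 2 then gives the last assertion.

## 5 Discussion

A demanding vote lowers the error rate of $v$-knockoffs, and the gain can be certified from the sampler alone. The worst-case gain depends strongly on $v$: under a unanimous vote with factorized knockoffs, halving the PFER asymptotically takes $2^v$ times as many runs. Unlike (1), our bounds use the structure of $v$-knockoffs and do not apply to an arbitrary base procedure.

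**Future work.** The exact worst case at moderate thresholds remains open. For $v=1$, $\eta=1/2$ and $M=\infty$, we know only that it lies between $1.59$ and $2$. Explicit finite-sample constants in Theorems 3 and 4 would also be useful, as would a power analysis to guide the choice of $(v,\eta)$.

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.

Barber, R. F. and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.

Berti, P., Dreassi, E., Leisen, F., Pratelli, L. and Rigo, P. (2021). New perspectives on knockoffs construction. arXiv:2104.07752.

Blain, A., Thirion, B., Grisel, O. and Neuvial, P. (2023). False discovery proportion control for aggregated knockoffs. *NeurIPS*.

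Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.

Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica* 59.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Gimenez, J. R. and Zou, J. (2019). Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. *AISTATS*.

Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. *Electron. J. Stat.* 10.

Landau, H. G. (1953). On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.* 15.

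Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

Liu, Y. and Zheng, C. (2018). Auto-encoding knockoff generator for FDR controlled variable selection. arXiv:1809.10765.

Mattner, L. (2010). Combining individually valid and conditionally i.i.d. P-variables. arXiv:1008.5143.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* 154.

Nguyen, T.-B., Chevalier, J.-A., Thirion, B. and Arlot, S. (2020). Aggregation of multiple knockoffs. *ICML*.

Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *J. R. Stat. Soc. B* 86.

Ren, Z., Wei, Y. and Candès, E. (2023). Derandomizing knockoffs. *J. Amer. Statist. Assoc.* 118. arXiv:2012.02717.

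Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75.

## A Proofs of the main results

Write $\psi(x)=x-\phi(x)=\mathbb E(N_x-v)_+$, which is convex and increasing. Put $C_v=\frac v{v+1}(v!)^{1/v}$. As $x\to0$,

$$
1-s_x\sim\frac{x^v}{v!},\qquad \psi(x)\sim\frac{x^{v+1}}{(v+1)!},\qquad v\,\mathbb P(N_x>v)\sim C_v(1-s_x)^{1+1/v}. \tag{13}
$$

The standard normal tail $\bar\Phi$ satisfies $e^{-(b+2)^2/2}\le\bar\Phi(b)\le\frac12e^{-b^2/2}$ for $b\ge0$. All $o(1)$ terms below are uniform over the class of samplers, data distributions and statistics in question.

### A.1 Proof of (6)

Let $K(\delta)=\sum_j\mathbb E[\pi_j\mathbf 1\{\pi_j\ge1-\delta\}]$, so that $K(\delta)\le\min\{v,R(1-\delta)\}$.

**Lemma 2.** *The following hold for any sampler.*

*(a) If $0<\alpha'\le1$ and $K(\delta)\le C\delta^{\alpha'}$ on $(0,1]$, then $\mathbb EV\le C\varepsilon^{\alpha'}/\eta$.*

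*(b) $\mathbb EV\ge\frac12R(1-\varepsilon/4)$.*

*Proof.* Both claims are immediate for $M=\infty$. Otherwise let $m=\lfloor(1-\eta)M\rfloor$. A feature is reported exactly when it is missed in at most $m$ runs, and $\varepsilon/2\le(m+1)/M\le\varepsilon$. If $1-\pi_j\le\varepsilon/4$, Markov's inequality bounds the conditional probability of more than $m$ misses by $1/2$. This proves (b).

For (a), let $U$ be the $(m+1)$-th smallest of $M-1$ independent uniform variables, with $U=1$ if $m=M-1$. Then $\mathbb EU=(m+1)/M$. By symmetry of the runs,

$$
\eta\,\mathbb EV\le\sum_j\mathbb E[\Pi_j\mathbf 1\{\Pi_j\ge\eta\}]
=\sum_j\mathbb E\big[\pi_j\,\mathbb P(\mathrm{Bin}(M-1,1-\pi_j)\le m\mid\pi_j)\big]=\mathbb EK(U).
$$

Jensen's inequality gives $\mathbb EK(U)\le C\varepsilon^{\alpha'}$. ∎

In view of (1) and Lemma 2, it suffices to show $K(\delta)\le4v\delta^{1/v}$. Since $K\le v$, we may assume $\delta\le4^{-v}$. Choose $x$ with $\omega:=1-s_x=2\delta$, so that $t_x=1-2\delta+2\delta^2$. The ratio $\pi/(\pi-t_x)$ decreases for $\pi>t_x$, so (5) yields

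$$
K(\delta)\le\frac{1-\delta}{\delta(1-2\delta)}\,v\,\mathbb P(N_x>v).
$$

If $v=1$, then $\omega\le1/2$ and $\mathbb P(N_x>1)=\sum_{k\ge2}\omega^k/(k(k-1))\le\frac23\omega^2$. Hence $K(\delta)\le\frac32\cdot\frac23\cdot4\delta=4\delta$.

If $v\ge2$, we use $\mathbb P(N_x>v)\le x\omega/(v+1)$. Splitting $N_x$ into $v$ i.i.d. Poisson variables shows $\omega\ge(1-e^{-x/v})^v$. Since $\omega^{1/v}\le\sqrt2/4<2/5$, this gives $x\le-v\log(1-\omega^{1/v})\le\frac53v(2\delta)^{1/v}$. Using $\delta\le1/16$ and $2^{1/v}\le1+1/v$,

$$
K(\delta)\le\frac{15}{14}\cdot\frac{2v}{v+1}\cdot\frac53\,v(2\delta)^{1/v}\le\frac{25}7\,v\delta^{1/v}.\qquad∎
$$

### A.2 Proof of Theorem 2

Both examples below have $n=1$, with $Y$ and all entries of $X$ and $\widetilde X$ i.i.d. standard normal. This sampler lies in $\mathcal F$ and in every $\mathcal G_\theta$ with $\theta\ge1$. Write $\ell=\ell_v(\eta)$.

**The lower bound in (10).** Fix $0<\ell'<\ell$ and choose $b$ with $\bar\Phi(b)=\ell'/p$. With fresh independent uniform variables $U_j$ in each run, set

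$$
W_j=\big(\mathbf 1\{X_j>b\}-\mathbf 1\{\widetilde X_j>b\}\big)U_j .
$$

If $X_j>b$, conditioning on $1-U_j=u$ gives

$$
\pi_j\ge\Big(1-\frac{\ell'}p\Big)\int_0^1\mathbb P\big(\mathrm{Bin}(p-1,u\ell'/p)<v\big)\,du\ \xrightarrow[p\to\infty]{}\ \frac{\phi(\ell')}{\ell'}>\eta .
$$

For large $p$, every feature with $X_j>b$ is therefore reported, and $\mathbb EV\ge\ell'$.

**Comparing $\bar\ell_v$ with $\ell_v$.** Put $s=s_\ell$ and $\omega=1-s$. The definition of $\ell$ says $v\,\mathbb P(N_\ell>v)=\ell(\eta-s)$. Also,

$$
\mathbb E[N_\ell\mathbf 1\{N_\ell\ge v\}]=v\,\mathbb P(N_\ell=v)+\ell\omega\le(v+\ell)\omega .
$$

By Jensen's inequality,

$$
\eta-s=\mathbb E\Big[\frac v{N_\ell+1}\mathbf 1\{N_\ell\ge v\}\Big]\ge\frac{v\omega}{v+1+\ell}.
$$

The two terms in (7), with $x=\ell$ in the second, now give

$$
\frac{\bar\ell_v(\eta)}\ell\le\frac v{\phi(\ell)},\qquad 
\frac{\bar\ell_v(\eta)}\ell\le\Big[1-\frac{\omega(v+1+\ell)}{2v}\Big]^{-1}. \tag{14}
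$$

The second inequality holds whenever the bracket is positive.

If $\ell\ge v/2$, splitting $N_\ell$ into $v$ parts gives $\phi(\ell)\ge v(1-e^{-\ell/v})>3v/8$. If $\ell\le v/2$, then $\omega\le\ell/v\le1/2$, and the bracket is at least $3/8$. This proves (10).

As $\eta\to1$, both $\ell$ and $\omega$ tend to zero, so the ratio tends to one. For $v\to\infty$, fix $c\in(0,1)$. If $\ell\le cv$, then $\omega\le\mathbb P(N_{cv}\ge v)\to0$, and we use the second bound in (14). If $\ell\ge cv$, the first bound is at most $v/\phi(cv)\to1/c$. Letting $c\uparrow1$ proves uniform convergence.

**The upper bounds in (11).** Since $1-t_x\sim1-s_x$ as $x\to0$, (5) and (13) imply

$$
H(1-\delta)\le(1+o(1))\,C_v\,\delta^{1+1/v}\qquad(\delta\to0). \tag{15}
$$

We use only (15) and $H\le v$. First,

$$
R(1-\delta)\le\frac{H(1-(v+1)\delta)}{v\delta}\le(1+o(1))\big((v+1)!\,\delta\big)^{1/v}.
$$

Second, for $\eta=1$ and $M\ge2$, Taylor's formula gives

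$$
\mathbb EV=\sum_j\mathbb E\pi_j^M=M(M-1)\int_0^1(1-\delta)^{M-2}H(1-\delta)\,d\delta .
$$

Any range of $\delta$ bounded away from zero contributes an exponentially small amount. By (15) and the beta integral, $\mathbb EV\le(1+o(1))C_v\Gamma(2+1/v)M^{-1/v}$, which is the stated bound.

**The lower bounds in (11).** The first follows from (10), because $1-\eta=\psi(\ell)/\ell\sim\ell^v/(v+1)!$. For the second, take

$$
W_j=\max(|X_j|,|\widetilde X_j|)\,\mathrm{sign}(|X_j|-|\widetilde X_j|).
$$

The variable $u=2\bar\Phi(|X_j|)$ is uniform, and $\pi_j\ge(1-u)\,\mathbb P(\mathrm{Bin}(p-1,u)<v)$. Substituting $u=x/p$ and applying Fatou's lemma gives, at $\eta=1$,

$$
\liminf_{p\to\infty}\mathbb EV\ge\int_0^\infty s_x^M\,dx. \tag{16}
$$

With $x=(v!/M)^{1/v}y$, we have $s_x^M\to e^{-y^v}$. Since $\int_0^\infty e^{-y^v}dy=\Gamma(1+1/v)$, a second use of Fatou's lemma completes the proof. ∎

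### A.3 Upper bounds in Theorems 3 and 4

Let $r=\theta-1$ for Gaussian samplers and $r=1-2\beta$ for diluted ones. Put $\kappa=1-r$. In both cases there is an auxiliary variable $Z$ such that the columns of $\widetilde X$ are independent given $(X,Y,Z)$. For a diluted sampler, use the array of pairs from Section 2.

For a Gaussian sampler, $\Delta\preceq\theta\Sigma$ implies $\Delta^{1/2}\Sigma^{-1}\Delta^{1/2}\preceq\theta I$. The covariance of a row of $\widetilde X$ given $X$ thus satisfies $2\Delta-\Delta\Sigma^{-1}\Delta\succeq\kappa\Delta$. We may therefore write

$$
\widetilde X=Z+\sqrt\kappa\;\Xi\,\Delta^{1/2}, \tag{17}
$$

where $(X,Z)$ has i.i.d. Gaussian rows and $\Xi$ is a standard Gaussian matrix independent of $(X,Y,Z)$.

Keep the notation of Lemma 1, and again let $u_j=\mathbb E[I_j\mid X,Y,Z]$. The next two lemmas are proved in Appendix B.

**Lemma 3.** *Let $N$ be a finite sum of independent Bernoulli variables whose means are at most $\tau\in(0,1]$ and add up to $\Lambda$. Then $\mathbb E(N-v)_+\ge\psi((\Lambda-v\tau)_+)$.*

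**Lemma 4.** *Fix $y>0$ and put $z=(y-\kappa)_+/r$. In the diluted case, assume $y<\kappa$. For each of the two classes there is a function $g$, depending only on $r$ and $y$, such that for all choices of the $f_j$ and all $0<d<d_0(r,y)$,*

$$
\sum_j\mathbb E[u_j\wedge d^{y^2}]\ge g(d)\,(L-Q/d).
$$

*As $d\to0$, $g(d)=d^{z^2+o(1)}$. If $y<\kappa$, then $g(d)\to1$.*

Take $f_j=\mathbf 1\{\pi_j\ge1-\delta\}$. Then $L=R(1-\delta)$ and $L-G\le\delta L$, so $Q\le2\delta L$ by (8c). For small $\delta$, set

$$
d=\delta\log(1/\delta),\qquad\tau=d^{y^2},\qquad h=g(d)\Big(1-\frac2{\log(1/\delta)}\Big).
$$

By (8a), $L-G\ge\mathbb E(\sum_jI_j-v)_+$. Condition on $(X,Y,Z)$, lower each success probability to $u_j\wedge\tau$, and apply Lemma 3. Jensen's inequality and Lemma 4 then give

$$
\delta L\ge L-G\ge\psi\big((hL-v\tau)_+\big). \tag{18}
$$

**Exponents.** Suppose $vy^2+z^2<1$. If $hL\ge2v\tau$, then (18) and the monotonicity of $\psi(x)/x$ imply

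$$
\delta\ge\frac h2\cdot\frac{\psi(v\tau)}{v\tau}=\delta^{z^2+vy^2+o(1)},
$$

which is false for small $\delta$. Hence

$$
R(1-\delta)\le2v\tau/h=\delta^{y^2-z^2+o(1)}. \tag{19}
$$

For diluted samplers, let $y\uparrow\min(\kappa,v^{-1/2})$. The exponent tends to $\min(4\beta^2,1/v)$.

For Gaussian samplers, define $(y_*,z_*)$ as follows. If $v\kappa^2\ge1$, take $(v^{-1/2},0)$. Otherwise let $z_0>0$ solve $v(\kappa+rz_0)^2+z_0^2=1$, and take

$$
z_*=\min\Big\{z_0,\frac r{1+r}\Big\},\qquad y_*=\kappa+rz_* . \tag{20}
$$

Every $y<y_*$ satisfies $vy^2+z^2<1$, so the exponent in (19) approaches $y_*^2-z_*^2\in(0,1]$.

This limit equals $\alpha$. When $v\kappa^2\ge1$ it is $1/v$. We have $z_*=r/(1+r)$ exactly when $v\le1+2r$, and then $y_*=1/(1+r)$. In the remaining range, $y_*$ is the larger root of $vr^2y^2+(y-\kappa)^2=r^2$, and $y_*^2-z_*^2=(v+1)y_*^2-1$. These are the three cases of (12).

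In either class, let $\alpha'>0$ be smaller than the limiting exponent. Then (19) and $K\le v$ give $K(\delta)\le C\delta^{\alpha'}$ on $(0,1]$. Lemma 2(a) yields $\mathbb EV\le C\varepsilon^{\alpha'}/\eta$.

**Constants.** Suppose $v\kappa^2>1$, and choose $v^{-1/2}<y<\kappa$. Then $h\to1$ and $\tau=o(\delta^{1/v})$. Put $\Lambda=(hL-v\tau)_+$, so that $L\le(\Lambda+v\tau)/h$. By (18),

$$
H(1-\delta)=\delta L-(L-G)\le\frac{\delta v\tau}h+\Big[\frac\delta h\Lambda-\psi(\Lambda)\Big].
$$

Choose $x$ with $1-s_x=\delta/h$. The bracket equals $\phi(\Lambda)-s_x\Lambda$, which is at most $v\,\mathbb P(N_x>v)$ by (4). So (13) gives (15), and the upper bounds in (11) follow as in A.2. The examples there give the matching lower bounds for $\mathcal G_\theta$. ∎

### A.4 Lower bound in Theorem 3

By Lemma 2(b), it suffices to construct, for each small $\delta$, a model with $R(1-\delta)\ge\delta^{\alpha+o(1)}$. If $v\kappa^2\ge1$, the first example in A.2 does this.

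Otherwise, let $(y,z)=(y_*,z_*)$ be given by (20). Set

$$
\mu=\sqrt{1-r^2},\quad w=\sqrt{2\log(1/\delta)},\quad b=\kappa w/\mu,\quad c=rb-\mu zw,\quad p=\lceil e^{c^2/2}\rceil .
$$

Direct calculation gives $c\ge0$ and

$$
(1+r)b=\mu w,\qquad rb-c=\mu zw,\qquad b^2-c^2=(y^2-z^2)w^2 .
$$

Moreover, either $vy^2+z^2=1$, or $z=r/(1+r)$. In the latter case $c=0$ and $p=1$.

Take $n=1$, $\Sigma=I$, $\Delta=\theta I$ and an independent response. Thus $\widetilde X_j=-rX_j+\mu\,\Xi_j$ with independent standard normal $\Xi_j$. Use the statistic

$$
W_j=\big(\mathbf 1\{X_j>b\}-\mathbf 1\{\widetilde X_j>b\}\big)\big(1+\mathbf 1\{\min(X_j,\widetilde X_j)<-c\}\big).
$$

On the event $X_j>b$,

$$
\mathbb P(\widetilde X_j>b\mid X)\le\bar\Phi(w)\le\frac\delta2,\qquad 
\mathbb P(\widetilde X_j\ge-c\mid X)\le\bar\Phi(zw)\le\frac{\delta^{z^2}}2. \tag{21}
$$

Let $\Lambda_j=\sum_{l\ne j}\mathbf 1\{X_l\ge-c\}\,\mathbb P(\widetilde X_l>b\mid X_l)$. Exchangeability of $(X_l,\widetilde X_l)$ and (21) give

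$$
\mathbb E\Lambda_j\le(p-1)\bar\Phi(b)\bar\Phi(zw)\le\delta^{y^2}/4 .
$$

Also $(p-1)\bar\Phi(c)\le1/2$. Hence the event

$$
E_j=\{X_j>b,\ \ X_l\ge-c\text{ for all }l\ne j,\ \ \Lambda_j\le\delta^{y^2}\}
$$

has probability at least $\bar\Phi(b)/4$.

On $E_j$, every negative statistic equals $-1$. Feature $j$ can then be missed in only two ways. Either $\widetilde X_j>b$, or $\widetilde X_j\ge-c$ and at least $v$ other knockoffs exceed $b$. Conditional independence and a union bound give

$$
1-\pi_j\le\frac\delta2+\mathbf 1\{p>1\}\,\frac{\delta^{z^2}}2\,\Lambda_j^v\le\delta .
$$

Therefore $R(1-\delta)\ge p\,\bar\Phi(b)/4=\delta^{y^2-z^2+o(1)}$. ∎

## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 3

Append infinitely many independent trials of mean $\tau$. Let $m_k$ be the sum of the first $k$ means, and let $J_i$ be the index of the $i$-th success, with $J_0=0$. Counting the original trials that succeed after $J_v$ gives $\mathbb E(N-v)_+=\mathbb E(\Lambda-m_{J_v})_+$.

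Given the trials up to $J_i$, the event $m_{J_{i+1}}-m_{J_i}>x+\tau$ requires the failure of a fixed set of later trials whose means add up to at least $x$. Its probability is at most $e^{-x}$. Thus $m_{J_v}$ is stochastically smaller than $v\tau+\Gamma_v$, where $\Gamma_v$ is a sum of $v$ independent standard exponentials. Finally, for $y\ge0$,

$$
\mathbb E(y-\Gamma_v)_+=\int_0^y\mathbb P(N_x\ge v)\,dx=\psi(y).\qquad∎
$$

### B.2 Proof of Lemma 4

Let $\xi,\xi'$ be jointly Gaussian standard vectors, or uniform vectors on $\{-1,1\}^n$, whose coordinate pairs are independent with correlation $\lambda\in[0,1)$. Write $|B|=\mathbb P(\xi\in B)$ and $T_\lambda\mathbf 1_B(\xi')=\mathbb P(\xi\in B\mid\xi')$. We use three classical results.

- **Noise stability** (Borell, 1985). In the Gaussian case, among sets $B,C$ of given measures, $\mathbb P(\xi\in B,\xi'\in C)$ is largest for half-spaces $\{x_1>b\}$ and $\{x_1>c\}$.
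- **Reverse hypercontractivity** (Borell, 1982; Mossel et al., 2006). In both cases, $\mathbb P(\xi\in B,\xi'\in C)\ge(|B||C|)^{1/(1-\lambda)}$.
- **Hypercontractivity** (Bonami, 1970). On the cube, $\mathbb E(T_\lambda\mathbf 1_B)^{1+\nu}\le|B|^{(1+\nu)/(1+\lambda^2\nu)}$ for $\nu>0$.

Throughout, $\tau=d^{y^2}$ and $d$ is small.

**Step 1: smoothing a small Gaussian set.** Put

$$
w=\sqrt{2\log(1/d)},\qquad c=(y-\kappa)w+2+\kappa^{-1/2},\qquad g(d)=(1-e^{2-\kappa w})\,\bar\Phi\big(\max\{c,c/r\}\big).
$$

This function has the asymptotics stated in the lemma. Let $\mu>0$ satisfy $\mu^2\in[\kappa,1-r^2]$, and let $\lambda=\sqrt{1-\mu^2}$, so that $\lambda\ge r$. We claim that

$$
|B|^{\mu^2}\le d^{\kappa^2}\quad\Longrightarrow\quad\mathbb E[T_\lambda\mathbf 1_B\wedge\tau]\ge g(d)\,|B| . \tag{22}
$$

Assume $|B|>0$. Since

$$
\mathbb E[T_\lambda\mathbf 1_B\wedge\tau]=|B|-\sup_C\big\{\mathbb P(\xi\in B,\xi'\in C)-\tau|C|\big\},
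$$

noise stability reduces (22) to the one-dimensional set $B=(b,\infty)$. For small $d$ we have $b\ge0$. The lower bound on $\bar\Phi$ and the hypothesis give $\mu(b+2)\ge\kappa w$, so $b\ge\mu b\ge\kappa w-2$.

Write $\xi'=\lambda\xi-\mu\zeta$, with $\zeta$ standard normal and independent of $\xi$. Then $T_\lambda\mathbf 1_B(\xi')=\bar\Phi(A)$, where

$$
A=\frac{b-\lambda\xi'}\mu=\mu b-\frac{\lambda^2(\xi-b)}\mu+\lambda\zeta .
$$

If $b<\xi\le b+1$ and $\lambda\zeta\ge c$, then $A\ge yw$, and so $\bar\Phi(A)\le\tau$. Using $\bar\Phi(b+1)\le e^{-b}\bar\Phi(b)$, we obtain

$$
\mathbb E[T_\lambda\mathbf 1_B\wedge\tau]\ge\mathbb P\big(\xi>b,\ \bar\Phi(A)\le\tau\big)\ge|B|\,(1-e^{-b})\,\bar\Phi(c/\lambda)\ge g(d)\,|B| .
$$

**Step 2: Gaussian samplers.** Fix a null $j$ and condition on $(X_{-j},Y)$. Let $a$ and $q$ be the conditional means of $F_j$ and $F_jI_j$. It suffices to prove, conditionally,

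$$
\mathbb E[u_j\wedge\tau]\ge g(d)\,(a-q/d). \tag{23}
$$

This is trivial if $q\ge da$, which includes the case $\Delta_{jj}=0$. So assume $q<da$.

Let $\theta_j=\Delta_{jj}(\Sigma^{-1})_{jj}\in(0,\theta]$. By (2), after a common standardization, $X_j$ and $\widetilde X_j$ are standard Gaussian vectors with correlation $1-\theta_j$. The function $f_j$ becomes the indicator of a set $B$ with $|B|=a$. By (17), $u_j$ has the law of $T_\lambda\mathbf 1_B$ with $1-\lambda^2=\kappa\theta_j$.

Suppose $\theta_j\ge1$. Reverse hypercontractivity for $B$ and $-B$ gives $q\ge a^{2/(2-\theta_j)}$. Hence $a^{\theta_j/(2-\theta_j)}<d$, and

$$
a^{\kappa\theta_j}\le d^{\kappa(2-\theta_j)}\le d^{\kappa^2}.
$$

Since $\kappa\theta_j\in[\kappa,1-r^2]$, (22) proves (23).

Suppose instead $\theta_j<1$. For a standard Gaussian vector $\zeta$, define

$$
B_\zeta=\{x:\sqrt{1-\theta_j}\,\zeta+\sqrt{\theta_j}\,x\in B\}.
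$$

Then $\mathbb E|B_\zeta|=a$ and $\mathbb E|B_\zeta|^2=q$. Because $1-\theta_j+r\theta_j=1-\kappa\theta_j$, the variable $u_j$ has the law of $T_{\sqrt r}\mathbf 1_{B_\zeta}(\xi')$, with $\xi'$ independent of $\zeta$. Whenever $|B_\zeta|\le d$, we can apply (22) with $\mu^2=\kappa$. This gives

$$
\mathbb E[u_j\wedge\tau]\ge g(d)\,\mathbb E\big[|B_\zeta|\,\mathbf 1\{|B_\zeta|\le d\}\big]\ge g(d)\,(a-q/d).
$$

**Step 3: diluted samplers.** Now condition on $(X_{-j},Y,Z)$ and define $a$ and $q$ as before. We again prove (23), with a different $g$, and may assume $q<da$.

Encode by signs those entries of column $j$ whose pairs have two distinct members. By (2), $X_j$ and $\widetilde X_j$ become uniform sign vectors with correlation $-r$. Also $f_j=\mathbf 1_B$ with $|B|=a$, and $u_j$ has the law of $T_r\mathbf 1_B$.

Reverse hypercontractivity gives $q\ge a^{2/(1-r)}$, so $a^{1-r^2}\le d^{\kappa^2}$. Since $y<\kappa$, we can fix $\nu>0$ with $\kappa^2/(1+\nu)>y^2$. Hypercontractivity gives

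$$
\mathbb Eu_j^{1+\nu}\le a\cdot a^{\nu(1-r^2)/(1+r^2\nu)}\le a\,d^{\nu\kappa^2/(1+\nu)} .
$$

Therefore

$$
\mathbb E[u_j\wedge\tau]\ge a-\tau^{-\nu}\,\mathbb Eu_j^{1+\nu}\ge a\Big(1-d^{\,\nu(\kappa^2/(1+\nu)-y^2)}\Big).
$$

Take $g(d)$ to be the last factor, which tends to one. This proves (23). In both cases, taking expectations in (23) and summing over the nulls completes the proof. ∎
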